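# Short Proofs for Private and ε-Strategyproof Elicitation of Tournament Voting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee (2015) showed that, when voters are sufficiently numerous, random sampling elicits an approximate winner of any tournament voting rule in a way that is differentially private and approximately strategyproof. We give short proofs of this result and of its high-probability counterpart for the Borda rule. They apply to Lee's algorithms, assume his lower bounds on the number of voters, and use no tool beyond a Chernoff bound. For Borda, we delete the alternatives too weak to win, after which privacy reduces to a one-line comparison of binomial probabilities. For general rules, where accuracy holds in expectation, one coupling gives both privacy and strategyproofness, the latter with fewer voters than before. We also correct one constant in the general theorem: its mixing probability should be ε/2 rather than ε.

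## 1 Introduction

A crowd that must choose among many alternatives can do so by voting. With $n$ voters and $m$ alternatives, the organizer of such a vote faces three questions:

- *Elicitation*: How few pairwise comparisons suffice to find a good winner?
- *Manipulation*: How much can a voter gain by lying?
- *Privacy*: How much does the announced winner reveal about one ballot?

For exact winners, the first two questions have discouraging answers [Conitzer and Sandholm, 2005; Gibbard, 1973; Satterthwaite, 1975]. Approximate winners behave better. Lee et al. [2014] found approximate Borda winners from few comparisons, and Birrell and Pass [2011] used approximation to limit the gain from manipulation.

Lee [2015] addressed all three questions at once for *tournament voting rules*, which depend only on the pairwise vote counts. His main result concerns an algorithm that samples whole rankings and works for every such rule (his Theorems 2 and 3). A companion result concerns an algorithm for Borda that samples single comparisons (his Theorem 1). The proofs rest on a sequence of lemmas deferred to an appendix.

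### 1.1 Our Contribution

We prove these three theorems from scratch, keeping Lee's numbering of theorems and algorithms.

- **The Borda rule.** With $N=O(m\epsilon^{-2}\ln(m/\delta))$, Lee's algorithm finds an ε-Borda winner with probability at least $1-\delta$. It is ε-differentially private and ε-strategyproof when $n\ge N/\epsilon$. Our simplification is to remove all weak alternatives from the election before comparing two profiles. The remaining counts can be compared directly, so we need no formula for the probability of winning and no analysis of ties.
- **All tournament rules.** With $N=O(\epsilon^{-2}\ln m)$ sampled voters and mixing probability $\gamma=\epsilon/2$, Lee's algorithm finds an ε-approximate winner in expectation. It is ε-differentially private when $n\ge 2mN/\epsilon^2$, and ε-strategyproof already when $n\ge N/\epsilon$. Lee requires the larger bound on $n$ for both properties.

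For general rules, our gain is a shorter route rather than a new idea. The two ingredients, that the sample is accurate and that a given voter is rarely in it, are Lee's. We dispense with his intermediate privacy inequality and with the lemma that converts it into the final guarantees.

Lee's Theorem 3 is printed with $\gamma=\epsilon$, while its proof uses $\epsilon/3$. We treat every $\gamma\in(0,1)$, and Section 6 shows that the printed value cannot give the stated accuracy for all rules. We have not seen Lee's appendix, so our comparisons rely on the account of it in the proceedings version.

## 2 Related Work

Sampling voters to predict an election is well studied [Caragiannis et al., 2013; Bhattacharyya and Dey, 2015]. Later work on private voting analyzes other mechanisms, typically with explicitly added noise [Hay et al., 2017; Li et al., 2023; Hillebrand et al., 2026]. We know of no other proof of Lee's theorems.

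The closest relatives of our Borda argument are the results of Li et al. [2012] and Bharadwaj and Cormode [2022]. They show that sampling followed by suppression of rare items is approximately private, and the latter paper does so by bounding a ratio of binomial probabilities. Lee's algorithm has no suppression step, and one voter can affect all $m$ counts. Our observation is that taking the maximum performs the suppression automatically.

Lee uses a uniformly random output to absorb small additive errors, and we do the same. This device is folklore [Huang and Canonne, 2022, Lemma 3.2]. That privacy implies approximate strategyproofness is due to McSherry and Talwar [2007].

## 3 Model

There are $n$ voters and a set $C$ of $m\ge2$ alternatives. A profile $\succ$ assigns each voter a ranking of $C$. Two profiles are *neighbors* if they differ in one voter's ranking. The tournament $T$ of a profile records the number $T_{xy}$ of voters who prefer $x$ to $y$, and $T_x=(T_{xy})_{y\ne x}$ is the row of $x$.

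As in Lee's algorithms, tournaments may have real weights, subject to $T_{xy}\ge0$ and $T_{xy}+T_{yx}=n$. A tournament voting rule $f$ maps tournaments to alternatives. The Borda rule picks an alternative with the largest row sum.

Our only external tool is the Chernoff bound [Janson et al., 2000, Theorem 2.1]. If $S$ is binomial with mean $\mu$ and $a>0$, then

$$\Pr[\,|S-\mu|\ge a\,]\le 2\exp\Big(-\frac{a^2}{2\mu+a}\Big).\tag{1}$$

### 3.1 Approximate winners

Let $d(T,T')=\max_x\|T_x-T'_x\|_1/(n(m-1))$, which lies in $[0,1]$.

**Definition 1** [Lee et al., 2014]. An alternative $w$ is an *ε-f winner* if $w=f(T')$ for some $T'$ with $d(T,T')\le\epsilon$.

The *approximation factor* of $w$ is the infimum of such ε. Following Lee, no alternative is charged more than 1. An algorithm returns an ε-f winner *in expectation* if the expected factor of its output is at most ε.

### 3.2 Approximate strategyproofness

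**Definition 2** [Birrell and Pass, 2011]. An algorithm $\mathcal A$ is *ε-strategyproof* if

$$\mathbb E\,u(\mathcal A(\succ'))\le\mathbb E\,u(\mathcal A(\succ))+\epsilon$$

for all neighbors $\succ,\succ'$ and every utility $u:C\to[0,1]$ consistent with the deviating voter's ranking in $\succ$.

### 3.3 Differential privacy

**Definition 3** [Lee, 2015]. An algorithm $\mathcal A$ is *ε-differentially private* if, for all neighbors $\succ,\succ'$ and all $w\in C$,

$$\Pr[\mathcal A(\succ)=w]\le(1+\epsilon)\Pr[\mathcal A(\succ')=w].$$

Summing over $w$ gives the same inequality for sets of outcomes. Such an algorithm is also ε-strategyproof: a deviation multiplies the expected utility, which is at most 1, by at most $1+\epsilon$.

## 4 Eliciting an approximate Borda winner

The following two algorithms are Lee's. They ask at most $2N$ comparisons in expectation, each of a uniformly random voter.

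> **ALGORITHM 1: BORDA+RANDOM** (parameters $N,\gamma$)
> With probability $\gamma$, output a uniformly random alternative. Otherwise run Algorithm 2.

> **ALGORITHM 2: BORDA** (parameter $N$)
> 1. Independently for each $x\in C$, draw $N_x\sim\mathrm{Binomial}(N,2/m)$.
> 2. For each $x$, repeat $N_x$ times: ask a uniformly random voter to compare $x$ with a uniformly random $y\neq x$. Let $S_x$ count the answers that favor $x$.
> 3. Output a uniformly random maximizer of $S_x$.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$, $N\ge 12000\,m\epsilon^{-2}\ln(m/\delta)$ and $\gamma=\min(\delta/2,1/m)$. Then Algorithm 1 returns an ε-Borda winner with probability at least $1-\delta$. If $n\ge N/\epsilon$, it is ε-differentially private and ε-strategyproof.*

*Proof.* Write $\mathcal A$ and $\mathcal B$ for Algorithms 1 and 2. The normalized Borda scores $b_x=\sum_yT_{xy}/(n(m-1))$ lie in $[0,1]$ and have average $1/2$. Each comparison drawn for $x$ favors $x$ with probability $b_x$. Hence the counts are independent, with

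$$S_x\sim\mathrm{Binomial}(N,p_x),\qquad p_x=2b_x/m .$$

For $\theta\in(0,1]$, call the counts *θ-typical* if $|S_x-Np_x|<\theta N/m$ for every $x$. By (1) and a union bound, this fails with probability at most $\tau_\theta=2m\,e^{-\theta^2N/(5m)}$. If the counts are θ-typical, then every maximizer $w$ satisfies $Np_w>Np_x-2\theta N/m$ for all $x$, that is,

$$b_w>\max_x b_x-\theta\ \ge\ \tfrac12-\theta.\tag{2}$$

Put $r=\delta/m\le\min(\gamma,1/2)$. The choice of $N$ gives

$$\tau_\epsilon\le 2mr^{2400}\le\frac\delta2,\qquad \tau_{1/20}\le 2mr^{6/\epsilon^2}\le 2mr^6\epsilon\le\frac{\epsilon\gamma}{3m}.\tag{3}$$

The second chain uses $r^6\le1/e$, $e^{1-1/\epsilon^2}\le\epsilon$ and $6m^2r^5\le1$.

*Accuracy.* Except with probability $\gamma+\tau_\epsilon\le\delta$, the output $w$ satisfies (2) with $\theta=\epsilon$. Reverse comparisons lost by $w$ until their total weight is $\epsilon n(m-1)$ or none remain. No row changes by more than this total, and no rival's score rises. Either the score of $w$ rises by ε, or $w$ now wins all its comparisons. In both cases $w$ is the unique Borda winner of the new tournament.

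*Privacy.* Let $n\ge N/\epsilon$, so in particular $n\ge360$. Fix neighbors $\succ,\succ'$, and use primes for quantities that belong to $\succ'$. Then $|b_x-b'_x|\le1/n$ and $|p_x-p'_x|\le 2/(mn)$. From now on, "typical" means $\frac1{20}$-typical for the profile being run, and $\tau=\tau_{1/20}$.

Let $H=\{x:b'_x\ge1/3\}$, and let $\mathcal B_H$ output a uniformly random maximizer of $S_x$ over $x\in H$. Under either profile, (2) shows that typical counts have all their maximizers in $H$, because $\frac12-\frac1{20}-\frac1n\ge\frac13$. So $\mathcal B$ and $\mathcal B_H$ behave identically on typical counts. We claim that, for every $w$,

$$\Pr[\mathcal B_H(\succ)=w\text{ and the counts are typical}]\le(1+\epsilon)\Pr[\mathcal B_H(\succ')=w].\tag{4}$$

This is trivial if $|H|=1$. Otherwise every $x\in H$ has $\frac2{3m}\le p'_x\le\frac23$. (For $m=2$, the upper bound holds because the other alternative is also in $H$.) A value $s$ of $S_x$ that is typical for $\succ$ satisfies

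$$|s-Np'_x|\le \frac N{20m}+\frac{2N}{mn}\le\frac N{18m}.$$

By the inequality $z\le e^{z-1}$, the ratio of the probabilities of $S_x=s$ under the two profiles is

$$\Big(\frac{p_x}{p'_x}\Big)^{s}\Big(\frac{1-p_x}{1-p'_x}\Big)^{N-s}\le\exp\frac{(p_x-p'_x)(s-Np'_x)}{p'_x(1-p'_x)}\le\exp\Big(\frac2{mn}\cdot\frac N{18m}\cdot\frac{9m}2\Big)=e^{N/(2mn)}.$$

By independence, the ratio for a typical vector $(S_x)_{x\in H}$ is at most $e^{N/(2n)}\le e^{\epsilon/2}\le1+\epsilon$. Since $\mathcal B_H$ reads only this vector, summing over its typical values proves (4).

Passing between $\mathcal B$ and $\mathcal B_H$ costs $\tau$ on each side of (4). By (3),

$$\Pr[\mathcal B(\succ)=w]\le(1+\epsilon)\big(\Pr[\mathcal B(\succ')=w]+\tau\big)+\tau\le(1+\epsilon)\Pr[\mathcal B(\succ')=w]+\frac{\epsilon\gamma}m.$$

Multiplying by $1-\gamma$ and adding $\gamma/m$ gives $\Pr[\mathcal A(\succ)=w]\le(1+\epsilon)\Pr[\mathcal A(\succ')=w]$. Strategyproofness follows as in Section 3.3. ∎

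### 4.1 Intuition

The full vector of counts is not private. If all other voters rank $x$ last, a positive $S_x$ exposes the one voter who does not. Leaks of this kind come from alternatives with small scores, and those alternatives almost never win. An alternative with score at least $1/3$ has so much support that one voter barely changes the distribution of its count. Once the weak alternatives are gone, the only relevant fact about the winner is that it is computed from the remaining counts.

## 5 Eliciting approximations by sampling voters

Lee's algorithms for a general rule $f$ sort the alternatives for each of $N$ voters, using $O(Nm\log m)$ comparisons.

> **ALGORITHM 3: SAMPLE-VOTERS+RANDOM** (parameters $f,N,\gamma$)
> With probability $\gamma$, output a uniformly random alternative. Otherwise run Algorithm 4.

> **ALGORITHM 4: SAMPLE-VOTERS** (parameters $f,N$)
> 1. Draw $N$ voters uniformly with replacement and elicit their rankings.
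> 2. Let $Z_{xy}$ count the draws that prefer $x$ to $y$.
> 3. Output $f(\hat T)$, where $\hat T=(n/N)Z$.

**Theorem 2.** *Let $f$ be a tournament voting rule, $\epsilon,\delta\in(0,1)$ and $N\ge3\epsilon^{-2}\ln(m^2/\delta)$. Then Algorithm 4 returns an ε-f winner with probability at least $1-\delta$.*

*Proof.* The output is a $D$-f winner, where $D=d(T,\hat T)\le\max_{x\ne y}|Z_{xy}/N-T_{xy}/n|$. Each $Z_{xy}$ is $\mathrm{Binomial}(N,T_{xy}/n)$, and $Z_{yx}=N-Z_{xy}$. Applying (1) to the $\binom m2$ pairs gives

$$\Pr[D\ge\theta]\le m^2e^{-\theta^2N/3}\tag{5}$$

for $0<\theta\le1$. The bound also holds for $\theta>1$, since $D\le1$. Take $\theta=\epsilon$. ∎

**Theorem 3.** *Let $f$ be a tournament voting rule, $\epsilon,\gamma\in(0,1)$ and $N\ge12\epsilon^{-2}(1+2\ln m)$. Then Algorithm 3*

1. *has expected approximation factor at most $\gamma+\epsilon/2$;*
2. *is ε-strategyproof if $n\ge N/\epsilon$;*
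3. *is ε-differentially private if $n\ge mN/(\gamma\epsilon)$.*

*In particular, with $\gamma=\epsilon/2$ it returns an ε-f winner in expectation, and it is ε-differentially private and ε-strategyproof when $n\ge2mN/\epsilon^2$.*

*Proof.* Write $\mathcal A$ for the algorithm. Its expected factor is at most $\gamma+\mathbb ED$, and by (5),

$$(\mathbb ED)^2\le\mathbb ED^2\le\int_0^\infty\min(1,m^2e^{-tN/3})\,dt=\frac{3(1+2\ln m)}N\le\frac{\epsilon^2}4 .$$

This proves part 1.

Now run $\mathcal A$ on two neighbors with the same random choices. The outputs agree unless the voter on whom they differ is drawn, which has probability at most $N/n$. So the expected value of any utility in $[0,1]$ changes by at most $N/n$, which proves part 2. Every alternative is output with probability at least $\gamma/m$, so

$$\Pr[\mathcal A(\succ)=w]\le\Pr[\mathcal A(\succ')=w]+\frac Nn\le\Big(1+\frac{mN}{\gamma n}\Big)\Pr[\mathcal A(\succ')=w].$$

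This proves part 3. ∎

## 6 Discussion and Future Work

First, consider the printed value $\gamma=\epsilon$. Theorem 3 then gives privacy and strategyproofness under Lee's bound on $n$, with expected factor at most $3\epsilon/2$. The following example shows that factor ε is false for some rules.

**Example 1.** Let $n$ be even and $m\ge3$, and let every voter rank alternative $m$ last. Half the voters rank the rest in increasing order and half in decreasing order. Set $f(T')=1$ if $d(T,T')<1/(4N)$, and $f(T')=2$ if $1/(4N)\le d(T,T')<1$. On the infinitely many tournaments at distance 1, let $f$ take all the values $3,\dots,m$.

If a fraction $q$ of the draws comes from the first half, then $D=|q-\frac12|(m-2)/(m-1)$. With probability at least $1/2$ we have $q\neq\frac12$, so $1/(4N)\le D<1$ and Algorithm 4 outputs 2. With $\gamma=\epsilon$, the expected factor is therefore at least

$$\epsilon\,\frac{m-2}m+\frac{1-\epsilon}{8N}.$$

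This exceeds ε when $m>16\epsilon N/(1-\epsilon)$. For fixed ε and $N=O(\epsilon^{-2}\ln(m/\epsilon))$, that holds for all large $m$. □

Second, the privacy bound in Theorem 3 is tight up to a constant when $\gamma\le1/2$. Let $f$ output $w$ exactly when the row of $w$ is nonzero, and let all voters rank $w$ last. If one voter moves $w$ to the top, the probability of $w$ rises from $\gamma/m$ by $(1-\gamma)(1-(1-1/n)^N)$. Privacy thus forces $n=\Omega(mN/(\gamma\epsilon))$.

Finally, we have not optimized the constant in Theorem 1, and we have not treated Lee's results on sampled subsets and coalitions (his Theorems 4–6). It would be interesting to know whether deleting weak alternatives gives high-probability guarantees for other rules, such as Copeland or Maximin.
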